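\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks[1]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tm}{t_{n+\frac12}}

\title{Exact Midpoint Sampling in Gaussian Flow Matching:\\
The Minimal Budget and the Smallest Correction to CondOT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow-matching sampler with finitely many steps usually misses its target, even when the velocity field is known. For Gaussian targets and the explicit midpoint method, Levy and Elad showed that this error can be removed: on a uniform grid with sufficiently many steps $S$, some scalar noise schedule within $O(1/S)$ of the conditional optimal transport (CondOT) schedule samples exactly. We determine how many steps are needed and how small the correction can be. If the covariance has $r$ distinct eigenvalues, an exact schedule exists if and only if $r\le 4S-1$, for every prescribed grid and every condition number. On every sufficiently fine grid with largest step $h$, exactness is achieved by a correction to CondOT of size $O(h^3)$ in $C^1$ and $O(h^4)$ in the uniform norm. On uniform grids, for spectra in a fixed compact subinterval of $(0,\infty)$, the smallest $C^1$ correction has order $r^4/S^3$ whenever this ratio is small. Exact schedules can therefore converge to CondOT in $C^1$ precisely when $r=o(S^{3/4})$.
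\end{abstract}

\section{Introduction}

Flow matching \citep{lipman2023} produces a sample by integrating an ordinary differential equation that carries noise to data. The equation depends on a schedule that mixes the two. Every schedule reaches the target in continuous time, but a numerical solver evaluates the field only a few times, and its output depends on the schedule. Gaussian targets make this dependence explicit, because their velocity fields are affine and known in closed form.

In this setting, \citet{levy2026} proved that one scalar noise schedule can cancel the error of the midpoint method in all covariance directions at once. Their Theorem~5 fixes a covariance with $r$ distinct eigenvalues and adds an $r$-parameter polynomial to the CondOT schedule $1-t$. On a uniform grid, and for all $S$ beyond an unspecified threshold that depends on the spectrum, a correction of order $1/S$ makes the sampler exact. Two questions remain. How many steps does exact sampling require, and how far from CondOT must the schedule move? We answer both for the same solver, signal schedule, and class of admissible noise schedules.

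We first express the error of CondOT as a product of cosines. This identity holds on every grid and at every budget, and it gives the estimates needed to treat many eigenvalues at once.

We then find the minimal budget. It is $\lceil (r+1)/4\rceil$, regardless of the eigenvalues and the sampling times. Necessity is a degree count. For sufficiency, we factor a classical rational interpolant of the square root into midpoint steps. The factorization requires one quadratic equation per step, and the interlacing of zeros and poles guarantees that its roots are real.

Finally, we return to schedules near CondOT. We change the slope of the schedule at the midpoints and keep its value at every evaluation time. This reduces the correction from order $S^{-1}$ to order $S^{-3}$ in $C^1$, applies to nonuniform grids, and gives a budget threshold that is explicit up to an absolute constant. A lower bound on uniform grids shows that the dependence on both $S$ and $r$ is optimal.

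\section{Problem Setup and Exact Sampling Error}
\label{sec:setup}

We use the model of \citet{levy2026}, indexed by standard deviations instead of precisions.

\paragraph{Gaussian probability path.}
The target is $p_{\mathrm{data}}=\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$. The distinct eigenvalues of $\Sigma^{1/2}$ are $\sigma_1,\ldots,\sigma_r$, with multiplicities $m_1,\ldots,m_r$. For independent $z\sim p_{\mathrm{data}}$ and $\epsilon\sim\mathcal N(0,I)$, the path is
\[
 X_t=tz+\beta_t\epsilon,\qquad 0\le t\le1 .
\]
We call $\beta$ \emph{admissible} if $\beta\in C^1([0,1])$, $\beta_0=1$, and $\beta_1=0$. CondOT is the choice $\beta_t=1-t$.

\paragraph{The exact flow.}
Gaussian conditioning gives the field $u_t(x)=\mathbb E[\dot X_t\mid X_t=x]$ as
\begin{equation}
 u_t(x)=\mu+A^\beta(t;\Sigma^{1/2})(x-t\mu),
 \qquad
 A^\beta(t;y)=\frac{\beta_t\dot\beta_t+ty^2}{\beta_t^2+t^2y^2}.
 \label{eq:field}
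\end{equation}

\paragraph{Midpoint sampling.}
For a grid $0=t_0<\cdots<t_S=1$, put $I_n=[t_n,t_{n+1}]$, $h_n=t_{n+1}-t_n$, $\tm=t_n+h_n/2$, and $h=\max_nh_n$. The sampler starts at $Y_0=\epsilon$ and iterates
\[
 Y_{n+1}=Y_n+h_n\,u_{\tm}\!\Big(Y_n+\frac{h_n}2u_{t_n}(Y_n)\Big).
\]
By \eqref{eq:field}, each step multiplies the centered state $Y_n-t_n\mu$ by $g_n^\beta(\Sigma^{1/2})$, where
\begin{equation}
 g_n^\beta(y)=1+h_nA^\beta(\tm;y)\Big(1+\frac{h_n}2A^\beta(t_n;y)\Big).
 \label{eq:factor}
\end{equation}
Writing $D^\beta=\prod_{n=0}^{S-1}g_n^\beta$, we have $Y_S=\mu+D^\beta(\Sigma^{1/2})\epsilon$. The output and target covariances commute, so
\begin{equation}
 J_S(\beta):=W_2^2\big(\operatorname{Law}(Y_S),p_{\mathrm{data}}\big)
 =\sum_{k=1}^r m_k\big(|D^\beta(\sigma_k)|-\sigma_k\big)^2
 \label{eq:objective}
\end{equation}
\citep[Proposition~2]{levy2026}. A schedule is \emph{exact} if it is admissible and $J_S(\beta)=0$. For CondOT we omit the superscript and write $A$, $g_n$, and $D$.

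\section{The CondOT Error in Closed Form}
\label{sec:condot}

In a direction with standard deviation $y$, CondOT traces the segment $t\mapsto(1-t,ty)$ in the plane. We denote its polar angle and the second difference of that angle across a step by
\begin{equation}
 \vartheta(t;y)=\int_0^t\frac{y\,ds}{(1-s)^2+s^2y^2},
 \qquad
 \omega_n(y)=\vartheta(t_n;y)-2\vartheta(\tm;y)+\vartheta(t_{n+1};y).
 \label{eq:angle}
\end{equation}

\begin{proposition}
\label{prop:cosine}
For every $S\ge1$, every grid, and every $y>0$,
\begin{equation}
 D(y)=y\prod_{n=0}^{S-1}\cos\omega_n(y).
 \label{eq:cosine}
\end{equation}
Consequently, CondOT satisfies
\begin{equation}
 J_S\le\frac{16}9\,h^6\sum_{k=1}^rm_k\sigma_k^2d_k^2,
 \qquad
 d_k=-\frac1{24}-\frac{\pi(\sigma_k+\sigma_k^{-1})^3}{256}.
 \label{eq:condot-bound}
\end{equation}
\end{proposition}

Appendix~\ref{app:cosine} contains the proof. \citet[Theorem~3 and Corollary~4]{levy2026} found the rate $h^6$ and showed that $J_S\sim h^6\sum_km_k\sigma_k^2d_k^2$ on uniform grids. By \eqref{eq:condot-bound}, their asymptotic expression, multiplied by $16/9$, is an upper bound on every grid.

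\section{The Minimal Budget for Exact Sampling}
\label{sec:budget}

The sampler reads $4S-1$ numbers from the schedule: the slope at $t=0$, and the value and slope at each of the $2S-1$ interior evaluation times. Our first main result shows that they can always be used to match $4S-1$ different variances.

\begin{theorem}
\label{thm:budget}
Fix $\Sigma\succ0$ with $r$ distinct eigenvalues, an integer $S\ge1$, and any grid with $S$ steps. An exact schedule exists if and only if
\[
 r\le4S-1 .
\]
In that case it can be chosen as a polynomial of degree at most $4S$. If $r\le4S-2$, there is also an exact schedule for which $Y_S=\mu+\Sigma^{1/2}\epsilon$, $\beta_t>0$ on $[0,1)$, and the signal-to-noise ratio $t^2/\beta_t^2$ is strictly increasing.
\end{theorem}

The construction uses the interpolant of \citet{newman1964}. Given positive numbers $y_1,\ldots,y_{4S-1}$, not necessarily distinct, define polynomials $P$ and $Q$ by
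\[
 \prod_{j=1}^{4S-1}(y_j+y)=P(y^2)+yQ(y^2),
\]
and put $R=P/Q$. Replacing $y$ by $-y$ and solving for $P$ and $Q$ gives, for $y>0$,
\begin{equation}
 R(y^2)=y\,\frac{1+\Pi(y)}{1-\Pi(y)},
 \qquad
 \Pi(y)=\prod_{j=1}^{4S-1}\frac{y_j-y}{y_j+y}.
 \label{eq:newman}
\end{equation}
In particular, $R(y_j^2)=y_j$. The next statement says that midpoint sampling realizes every such function, up to sign.

\begin{proposition}
\label{prop:realize}
Fix a grid and positive numbers $y_1,\ldots,y_{4S-1}$. Choose a sign $\varsigma\in\{1,-1\}$ such that $\gamma:=\varsigma\,t_1\sum_jy_j\ne1$. There is an admissible polynomial $\beta$ of degree at most $4S$ with
\[
 D^\beta(y)=\varsigma R(y^2)\qquad\text{for all }y>0 .
\]
If $\gamma>1$, the same identity is attained by an admissible schedule for which $\beta_t/t$ is strictly decreasing on $(0,1]$.
\end{proposition}

The sign $\varsigma=-1$ is always allowed and does not affect the output law. It is needed only when $t_1\sum_jy_j=1$. When the budget is too small for exactness, or only bounds on the spectrum are known, the same construction gives an exponentially small error.

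\begin{corollary}
\label{cor:interval}
Let $a>0$, $\kappa>1$, and suppose $\nu=\lfloor(4S-1)/\lceil\log_{16}\kappa\rceil\rfloor\ge1$. On every grid with $S$ steps, there is one admissible schedule such that $J_S\le9^{1-\nu}\operatorname{tr}\Sigma$ for all $\Sigma$ with $a^2I\preceq\Sigma\preceq\kappa a^2I$.
\end{corollary}

All three statements are proved in Appendix~\ref{app:budget}. Exponential convergence with an exponent of order $S/\log\kappa$ was obtained earlier by \citet{becker2026}, using a discretization designed for the purpose. The corollary shows that the unmodified midpoint method reaches this order on any prescribed grid.

\section{Optimal Calibration Near CondOT}
\label{sec:near}

The schedules of Theorem~\ref{thm:budget} can be far from CondOT, and $\beta$ itself need not decrease. We now look for the exact schedule nearest to CondOT. Since the field involves both $\beta$ and $\dot\beta$, we measure distance in $C^1$ and define
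\[
 \delta_S(\Sigma)=\inf\big\{\|\dot\beta+1\|_\infty:\ \beta\text{ is exact}\big\},
 \qquad\inf\emptyset=\infty .
\]
Because $\beta_0=1$, the quantity $\|\dot\beta+1\|_\infty$ also bounds $|\beta_t-(1-t)|$. The spectrum enters our upper bound only through
\[
 M=\sum_{k=1}^r\big(\sigma_k+\sigma_k^{-1}\big).
\]

\begin{theorem}
\label{thm:near}
There are absolute constants $c_0,C_0>0$ with the following property. For every $\Sigma\succ0$ and every grid with $M^4h^3\le c_0$, there is a smooth, strictly decreasing, admissible schedule such that $Y_S=\mu+\Sigma^{1/2}\epsilon$ and
\begin{equation}
 \|\dot\beta+1\|_\infty\le C_0M^4h^3,
 \qquad
 \max_t|\beta_t-(1-t)|\le C_0M^4h^4 .
 \label{eq:near}
\end{equation}
This schedule is the limit of an iteration started at CondOT. For fixed $\Sigma$ and $j$, the $j$th iterate has $J_S=O(h^{6+2j})$.
\end{theorem}

To describe the schedule, fix a smooth function $\chi$ with compact support in $(-\frac12,\frac12)$ such that $\chi(0)=0$, $\chi'(0)=1$, and $|\chi'|\le1$. We take
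\begin{equation}
 \beta_t=1-t+\sum_{n=0}^{S-1}\phi_nh_n\,\chi\Big(\frac{t-\tm}{h_n}\Big).
 \label{eq:family}
\end{equation}
It agrees with CondOT at every evaluation time, and its slope at $\tm$ is $-1+\phi_n$. In terms of the CondOT field $u_t$, the only change to the sampler is that $u_t(x)$ becomes $u_t(x)+\phi_n(x-tu_t(x))$ at $t=\tm$.

This form explains the gain over \citet{levy2026}. All schedules have the same continuous-time endpoint, so a slowly varying perturbation affects the output only through the truncation error, which carries a factor $h^2$. Such a perturbation needs size $h$ to cancel an error of size $h^3$. The perturbation \eqref{eq:family} affects the output at order one, so size $h^3$ suffices. The next theorem shows that no admissible schedule does better.

\begin{theorem}
\label{thm:distance}
There are absolute constants $c,C>0$ with the following property. Let $L\ge1$ and suppose that all $\sigma_k$ lie in $[1/L,L]$. On the uniform grid with $S\ge64L$ steps,
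\begin{equation}
 cL^{-8}\min\Big\{1,\frac{r^4}{S^3}\Big\}
 \le\min\{1,\delta_S(\Sigma)\}
 \le CL^4\min\Big\{1,\frac{r^4}{S^3}\Big\}.
 \label{eq:distance}
\end{equation}
\end{theorem}

Appendix~\ref{app:near} proves both theorems. Neither assumes any separation between the eigenvalues. For a fixed target, $\delta_S(\Sigma)=\Theta(S^{-3})$. If $L$ is fixed and the target varies with $S$, there are three regimes. For $r=o(S^{3/4})$, exact schedules can converge to CondOT in $C^1$. For $r$ between a constant multiple of $S^{3/4}$ and $4S-1$, exact schedules exist but stay a fixed distance away. For $r\ge4S$, none exists.

\section{Worked Examples}

\paragraph{Three variances in one step.}
Take $S=1$ and $\Sigma=\operatorname{diag}(\frac14,1,4)$. For CondOT, \eqref{eq:cosine} gives $D(y)=2y^2/(1+y^2)$ and $J_1=17/100$. The construction in Proposition~\ref{prop:realize} gives
\[
 \dot\beta_0=\tfrac12,\qquad
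 \beta_{1/2}=\sqrt{7/8},\qquad
 \dot\beta_{1/2}=-\sqrt{2/7}.
\]
Substitution in \eqref{eq:factor} yields
\[
 D^\beta(y)=1+\frac54\cdot\frac{4(y^2-1)}{2y^2+7}=\frac{7y^2+2}{2y^2+7},
\]
which equals $y$ at $y=\frac12,1,2$.

\paragraph{The four targets of Levy and Elad.}
Table~\ref{tab:targets} applies Theorem~\ref{thm:budget} to the targets in their experiments. Their iteration failed for Targets C and D at $S=64$ and $S=128$, which left existence undecided there. Exact admissible schedules exist in all four of these cases.

\begin{table}[ht]
\centering
\caption{Budgets for the targets of \citet{levy2026}. Their calibration experiments start at $S=64$ and use their $r$-parameter family. The last column allows every admissible schedule.}
\label{tab:targets}
\begin{tabular}{ccccc}
\toprule
Target & $r$ & Condition number & Smallest $S$ calibrated there & Minimal $S$\\
\midrule
A & 2 & $4$ & 64 & 1\\
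B & 6 & $4$ & 64 & 2\\
C & 2 & $10^4$ & 256 & 1\\
D & 6 & $10^4$ & 256 & 2\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work and Scope}

The closest work is \citet{levy2026}. The model, the objective \eqref{eq:objective}, the superconvergence of CondOT, and the calibration problem are theirs. We also follow their strategy of applying a contraction argument to logarithmic scale errors. \citet{hurault2026} cancel the leading discretization error of a diffusion sampler in one eigendirection. \citet{claustre2026} obtain exact Euler sampling with a separate schedule in each direction. The angle in \eqref{eq:angle} is their mixing angle, and an angular form of DDIM appears in \citet{salimans2022}. Treating the values and slopes of a path at the evaluation times as independent parameters is an idea used in the Bespoke solvers of \citet{shaul2024}, where the parameters are learned.

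The connection between Gaussian sampling from smoothed scores and rational approximation is developed by \citet{liu2026} and \citet{becker2026}. The latter use Zolotarev's approximants to obtain the minimax query complexity over a spectral interval. They also show that any sampler with $N$ score queries at predetermined times and predetermined linear updates applies a rational function of degree at most $N$. The necessity part of Theorem~\ref{thm:budget} rests on the same observation, and our degree count limits all such samplers to $2N+1$ distinct eigenvalues. Midpoint sampling has $N=2S-1$ evaluations that depend on $\Sigma$, so it attains this limit.

Formula \eqref{eq:newman} is due to \citet{newman1964}, and the interlacing we use is a case of the Hermite--Biehler theorem. Converting a rational approximant of the square root into the parameters of a discretization is also the principle behind optimal finite-difference grids \citep{ingerman2000,druskin2016}. Blaschke products and the Kramers--Kronig formula, used in Appendix~\ref{app:near}, are classical tools. To our knowledge, the identity \eqref{eq:cosine}, the factorization into midpoint steps on a prescribed grid, and Theorems~\ref{thm:near} and~\ref{thm:distance} are new.

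Our schedules generally have more parameters than the family $(1-t)(1+\sum_{j=1}^r\theta_jt^j)$ of \citet{levy2026}. The polynomial in Theorem~\ref{thm:budget} has this form with $4S-1$ coefficients, so it belongs to their family when $r=4S-1$. We do not determine the minimal budget within their family for general $r$, and we make no uniqueness claim. The correction \eqref{eq:family} varies on the scale of the grid. For a fixed target on uniform grids, its $j$th derivative is $O(S^{j-4})$, so it is $O(1/S)$ in $C^3$, but its higher derivatives need not tend to zero. The absolute constants in Section~\ref{sec:near} are not optimized.

\section{Conclusion}

With $S$ steps and a suitable scalar noise schedule, the midpoint method reproduces a Gaussian exactly if and only if its covariance has at most $4S-1$ distinct eigenvalues. Staying near CondOT is a stronger requirement. On uniform grids with a fixed spectral range, it requires $r=o(S^{3/4})$, and the smallest correction then has order $r^4/S^3$. These results assume an exact field and a known Gaussian spectrum. The minimal budget under the constraint that $\beta$ decreases, and the effect of errors in a learned field, remain open.

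\clearpage
\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{The CondOT Error in Closed Form}

This appendix proves Proposition~\ref{prop:cosine} and then estimates the CondOT error at complex values of $y$, as required in Appendix~\ref{app:near}. Dots denote derivatives in $t$.

\subsection{The product formula}
\label{app:cosine}

\begin{proof}[Proof of Proposition~\ref{prop:cosine}]
Fix $y>0$ and put $w(t)=1-t+ity$. Then $A=\Re(\dot w/w)$ and $\vartheta=\arg w$. For step $n$, let $\xi=h_n\dot w/(2w(\tm))$. Since $w$ is affine,
\[
 w(t_n)=(1-\xi)w(\tm),\qquad w(t_{n+1})=(1+\xi)w(\tm).
\]
Hence $h_nA(\tm)=2\Re\xi$ and $1+\frac{h_n}2A(t_n)=\Re\frac1{1-\xi}$. Substituting in \eqref{eq:factor} gives
\[
 g_n=1+\frac{2\Re\xi\,(1-\Re\xi)}{|1-\xi|^2}
 =\frac{\Re(1-\xi^2)}{|1-\xi|^2}
 =\frac{|w(t_{n+1})|}{|w(t_n)|}\cos\omega_n .
\]
The last equality holds because $1-\xi^2=w(t_n)w(t_{n+1})/w(\tm)^2$ has argument $\omega_n$. The moduli telescope to $|w(1)|/|w(0)|=y$, which proves \eqref{eq:cosine}.

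For the bound, Taylor's formula gives
\begin{equation}
 \omega_n=\int_{I_n}\min\{t-t_n,\,t_{n+1}-t\}\,\ddot\vartheta(t)\,dt .
 \label{eq:peano}
\end{equation}
The weight has integral $h_n^2/4$, and its square has integral $h_n^3/12$. By the Cauchy--Schwarz inequality,
\[
 0\le1-\frac{|D(y)|}y\le\sum_n(1-|\cos\omega_n|)
 \le\frac12\sum_n\omega_n^2\le\frac{h^3}{24}\int_0^1\ddot\vartheta^2\,dt .
\]
Put $W=y+1/y$ and $s=W\big(t-(1+y^2)^{-1}\big)$. As $t$ ranges over $[0,1]$, $s$ ranges over $[-1/y,y]$, and
\begin{equation}
 \dot\vartheta=\frac W{1+s^2},\qquad
 \ddot\vartheta=-\frac{2W^2s}{(1+s^2)^2}.
 \label{eq:curvature}
\end{equation}
The substitution $s=\tan\theta$ now gives
\[
 \int_0^1\ddot\vartheta^2\,dt
 =4W^3\int_{-1/y}^{y}\frac{s^2\,ds}{(1+s^2)^4}
 =\frac43+\frac{\pi W^3}8 .
\]
At $y=\sigma_k$ this equals $32|d_k|$. Thus $0\le\sigma_k-|D(\sigma_k)|\le\frac43\sigma_k|d_k|h^3$, and \eqref{eq:condot-bound} follows from \eqref{eq:objective}.
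\end{proof}

\subsection{Estimates in the right half-plane}

Let $\mathbb H=\{y\in\mathbb C:\Re y>0\}$. For $y\in\mathbb H$ and admissible $\beta$, neither of the numbers $\beta_t\pm ity$ vanishes on $[0,1]$. Thus $A^\beta$, $g_n^\beta$, $D^\beta$, and $\vartheta$ are holomorphic in $y\in\mathbb H$. By the identity theorem, \eqref{eq:cosine} holds throughout $\mathbb H$. Define
\[
 w_\pm(t)=1-t\pm ity,\qquad
 K(t;y)=\frac{1-t}{(1-t)^2+t^2y^2},
\]
and, suppressing the dependence on $y$,
\[
 \Lambda=1+|y|,\qquad
 \Gamma=\frac{\Lambda^2}{\Re y},\qquad
 q(t)=\frac{\Lambda}{\min_\pm|w_\pm(t)|},\qquad
 q_n=\max_{t\in I_n}q(t).
\]
All logarithms below are principal branches.

\begin{lemma}
\label{lem:estimates}
Let $y\in\mathbb H$ satisfy $h\Gamma\le1/8$. Then the following hold.
\begin{enumerate}
\item[(a)] $|A|\le q$, $\Lambda|K|\le q$, $\Lambda|\dot K|\le q^2$, and $|\ddot\vartheta|\le q^2$.
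\item[(b)] $q_n\le\Gamma$ and $\sum_nh_nq_n^2\le8\Gamma$.
\item[(c)] $|g_n-1|\le\frac{17}{16}h_nq_n$ and $|g_n|\ge\frac12$.
\item[(d)] The function $E=\sum_n\log\cos\omega_n$ is holomorphic near $y$, with $D(y)=ye^{E(y)}$ and $|E(y)|\le(h\Gamma)^3$.
\item[(e)] If $y$ is real and the grid is uniform, then $-E(y)\ge2^{-11}h^3(y+1/y)^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The slopes $\dot w_\pm=-1\pm iy$ are constant and have modulus at most $\Lambda$. The four bounds follow from
\[
 A=\frac12\Big(\frac{\dot w_+}{w_+}+\frac{\dot w_-}{w_-}\Big),\qquad
 K=\frac12\Big(\frac1{w_+}+\frac1{w_-}\Big),\qquad
 \dot\vartheta=\frac1{2i}\Big(\frac{\dot w_+}{w_+}-\frac{\dot w_-}{w_-}\Big).
\]

(b) Since $w_\pm=1+t\dot w_\pm$ and $\Im\dot w_\pm=\pm\Re y$, completing the square gives
\[
 |w_\pm(t)|^2=|\dot w_\pm|^2(t-t_\pm)^2+\frac{(\Re y)^2}{|\dot w_\pm|^2}
\]
for some real $t_\pm$. Therefore $|w_\pm|\ge\Re y/\Lambda$ and $\int_{\mathbb R}|w_\pm|^{-2}dt=\pi/\Re y$. It follows that $q\le\Gamma$ and $\int_0^1q^2\,dt\le2\pi\Gamma$. The function $1/q$ is $1$-Lipschitz, so on $I_n$ we have $1/q\le1/q_n+h\le9/(8q_n)$. Hence $\sum_nh_nq_n^2\le\frac{81}{64}\,2\pi\Gamma\le8\Gamma$.

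(c) Apply (a) and $h_nq_n\le1/8$ in \eqref{eq:factor}.

(d) By \eqref{eq:peano} and (a), $|\omega_n|\le h_n^2q_n^2/4\le1/256$. In this range, $\log\cos\omega$ is holomorphic and has modulus at most $|\omega|^2$. By (b),
\[
 |E|\le\frac{h^3\Gamma^2}{16}\sum_nh_nq_n^2\le(h\Gamma)^3 .
\]

(e) Use the notation of \eqref{eq:curvature}. The range of $s$ contains $[\frac12,1]$ or $[-1,-\frac12]$. On the corresponding time interval, which has length $1/(2W)$, the function $\ddot\vartheta$ has constant sign and modulus at least $W^2/4$. Since $hW\le h\Gamma\le1/8$, this interval contains at least $\frac1{2hW}-2\ge\frac1{4hW}$ complete steps. Each has $|\omega_n|\ge h^2W^2/16$ by \eqref{eq:peano}. Finally, $-\log\cos\omega_n\ge\omega_n^2/2$ for every step, and summing gives the claim.
\end{proof}

\section{The Minimal Budget for Exact Sampling}
\label{app:budget}

Throughout this appendix, $x=y^2$ and $N=2S-1$. The interior evaluation times are $t_{j/2}$ for $j=1,\ldots,N$.

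\subsection{Factoring the interpolant into midpoint steps}

\begin{proof}[Proof of Proposition~\ref{prop:realize}]
\noindent\textbf{Step 1: Locate the zeros and poles.}
There are $2N+1$ numbers $y_j$. Hence $P$ and $Q$ both have degree $N$, with leading coefficients $\sum_jy_j$ and $1$, respectively. For $s\ge0$, the nonzero number
\[
 P(-s^2)+isQ(-s^2)=\prod_j(y_j+is)
\]
has argument $\sum_j\arctan(s/y_j)$. This increases strictly from $0$ toward $(2N+1)\pi/2$. It passes through the $N$ odd multiples $\pi/2,\ldots,(2N-1)\pi/2$, where $P(-s^2)=0$. These alternate with the $N$ values $\pi,\ldots,N\pi$, where $Q(-s^2)=0$. We have found all the roots, so
\begin{equation}
 R(x)=\Big(\sum_jy_j\Big)\prod_{j=1}^N\frac{x+a_j}{x+p_j},
 \qquad
 p_1>a_1>p_2>a_2>\cdots>p_N>a_N>0 .
 \label{eq:interlace}
\end{equation}

\noindent\textbf{Step 2: Use the values of the schedule to place the poles.}
At $t=t_{j/2}$, prescribe
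\begin{equation}
 \beta_t=t\sqrt{p_j},\qquad\dot\beta_t=\frac{b_j}{\sqrt{p_j}},
 \qquad\text{so that}\qquad
 A^\beta(t;y)=\frac{x+b_j}{t\,(x+p_j)}.
 \label{eq:jets}
\end{equation}
The real numbers $b_j$ and the initial slope $\dot\beta_0=A^\beta(0;y)$ remain to be chosen.

\noindent\textbf{Step 3: Match the first factor.}
Set
\[
 \dot\beta_0=\frac{\gamma-3}{t_1},\qquad
 b_1=\frac{\gamma a_1-p_1}{\gamma-1}.
\]
Since $h_0=t_1=2t_{1/2}$, equation~\eqref{eq:factor} becomes
\begin{equation}
 g_0^\beta=1+(2+t_1\dot\beta_0)\frac{x+b_1}{x+p_1}
 =\gamma\,\frac{x+a_1}{x+p_1}.
 \label{eq:first}
\end{equation}

\noindent\textbf{Step 4: Match two factors with each later step.}
For $1\le n\le S-1$, consider the quadratic
\[
 G_n(X)=t_{n+1}(X-a_{2n})(X-a_{2n+1})-t_n(X-p_{2n})(X-p_{2n+1}).
\]
Its leading coefficient is $h_n>0$, and \eqref{eq:interlace} gives $G_n(p_{2n+1})<0<G_n(p_{2n})$. It therefore has two real roots. We call them $b_{2n+1}$ and $c_n$, ordered so that
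\begin{equation}
 b_{2n+1}<p_{2n+1}<c_n<p_{2n}.
 \label{eq:roots}
\end{equation}
Define $b_{2n}=p_{2n}+2\tm(c_n-p_{2n})/h_n$. Then \eqref{eq:jets} gives
\[
 1+\frac{h_n}2A^\beta(t_n;y)=\frac{\tm}{t_n}\,\frac{x+c_n}{x+p_{2n}}.
\]
Using $h_n(x+c_n)(x+b_{2n+1})=G_n(-x)$, we obtain
\begin{equation}
 g_n^\beta
 =1+\frac{G_n(-x)}{t_n(x+p_{2n})(x+p_{2n+1})}
 =\frac{t_{n+1}}{t_n}\,
 \frac{(x+a_{2n})(x+a_{2n+1})}{(x+p_{2n})(x+p_{2n+1})}.
 \label{eq:later}
\end{equation}
The constants in \eqref{eq:first} and \eqref{eq:later} multiply to $\gamma/t_1=\varsigma\sum_jy_j$. Thus $D^\beta(y)=\varsigma R(y^2)$ for every admissible schedule with the prescribed values and slopes.

\noindent\textbf{Step 5: Interpolate the schedule.}
Together with $\beta_0=1$ and $\beta_1=0$, we have imposed $4S+1$ Hermite conditions. A polynomial of degree at most $4S$ satisfies them.

Now suppose $\gamma>1$. Then $b_1-p_1=\gamma(a_1-p_1)/(\gamma-1)<0$, and \eqref{eq:roots} gives $b_j<p_j$ for $j\ge2$. The conditions \eqref{eq:jets} therefore assign to $\beta_t/t$ the strictly decreasing positive values $\sqrt{p_j}$ and the negative slopes $(b_j-p_j)/(t_{j/2}\sqrt{p_j})$. Set $\beta_t=1+t\dot\beta_0$ on $[0,t']$, where $t'\in(0,t_{1/2})$ is so small that $1/t'+\dot\beta_0>\sqrt{p_1}$. At $t=1$, assign $\beta_t/t$ the value $0$ and the slope $-1$. On any interval, two decreasing endpoint values and two negative endpoint slopes can be joined by a strictly decreasing $C^1$ function. Doing this for $\beta_t/t$ between consecutive points of $t',t_{1/2},\ldots,t_{N/2},1$ completes the construction.
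\end{proof}

\subsection{The threshold and the interval bound}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Let $\beta$ be admissible. The coefficient $A^\beta(0;y)$ does not depend on $x$. At each of the other $N$ evaluation times, $A^\beta$ is a ratio of affine functions of $x$. By \eqref{eq:factor},
\[
 D^\beta(y)=\frac{\widetilde P(x)}{\widetilde Q(x)},\qquad
 \widetilde Q(x)=\prod_{j=1}^N\big(\beta_{t_{j/2}}^2+t_{j/2}^2x\big),\qquad
 \deg\widetilde P\le N .
\]
If $J_S(\beta)=0$, every $\sigma_k^2$ is a root of $\widetilde P^2-x\widetilde Q^2$. This polynomial has degree exactly $2N+1=4S-1$, so $r\le4S-1$.

Conversely, suppose $r\le4S-1$. Take $y_k=\sigma_k$ for $k\le r$, and complete the list with arbitrary positive numbers. Proposition~\ref{prop:realize} and \eqref{eq:newman} give a polynomial schedule with $|D^\beta(\sigma_k)|=\sigma_k$ for all $k$. If $r\le4S-2$, we may choose $y_{4S-1}>1/t_1$ and $\varsigma=1$. Then $\gamma>1$, and the second part of the proposition gives $D^\beta(\sigma_k)=\sigma_k$ with $\beta_t/t$ decreasing strictly to zero. This proves the last assertion.
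\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:interval}]
Let $\ell=\lceil\log_{16}\kappa\rceil$, so that all $\sigma_k$ lie in $[a,4^\ell a]$. Include each of the points $2\cdot4^ia$, $0\le i<\ell$, at least $\nu$ times among the $y_j$. Every $y\in[a,4^\ell a]$ is within a factor $2$ of one of these points, so $|\Pi(y)|\le3^{-\nu}$. By \eqref{eq:newman}, $|R(y^2)-y|\le3^{1-\nu}y$. Now apply Proposition~\ref{prop:realize} and \eqref{eq:objective}.
\end{proof}

\section{Optimal Calibration Near CondOT}
\label{app:near}

The $r$ calibration equations become nearly dependent when eigenvalues are close. To avoid inverting them directly, we regard the errors as values of one holomorphic function and estimate that function on a disk containing the spectrum. We first solve the linearized equations, then remove the nonlinear remainder, and finally prove the lower bound.

\subsection{A bounded solution of the linearized equations}

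Let $\Omega\subset\mathbb H$ be the closed disk with diameter $[1/(8M),8M]$, that is,
\begin{equation}
 \Omega=\Big\{y:\ 1+|y|^2\le\Big(8M+\frac1{8M}\Big)\Re y\Big\}.
 \label{eq:disk}
\end{equation}
Its interior contains every $\sigma_k$. Let $\mathcal X$ be the real vector space of functions that are holomorphic near $\Omega$ and real on $\Omega\cap\mathbb R$, with norm
\[
 \|f\|_\Omega=\max_{y\in\Omega}|(1+y)f(y)|.
\]
Let $\mathcal C$ be the Banach space of continuous real functions on $[0,1]$. For $\phi\in\mathcal C$, put
\[
 (\mathcal K\phi)(y)=\int_0^1\phi(t)K(t;y)\,dt .
\]

\begin{lemma}
\label{lem:inverse}
There is a linear map $\mathcal T:\mathcal X\to\mathcal C$ such that
\[
 \|\mathcal Tf\|_\infty\le2\|f\|_\Omega,
 \qquad
 (\mathcal K\mathcal Tf)(\sigma_k)=f(\sigma_k)\quad\text{for }k=1,\ldots,r .
\]
\end{lemma}

\begin{proof}
\noindent\textbf{Step 1: Bound a Blaschke product from below.}
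The map $\zeta=(y-1)/(y+1)$ sends $\mathbb H$ onto the open unit disk and $\Omega$ onto $\{|\zeta|\le\rho\}$, where $\rho=(8M-1)/(8M+1)$. Let $\zeta_k$ be the image of $\sigma_k$, and define
\[
 B(\zeta)=\prod_{k=1}^r\frac{\zeta-\zeta_k}{1-\zeta_k\zeta}
 =\prod_{k=1}^r\frac{y-\sigma_k}{y+\sigma_k}.
\]
This function is holomorphic near the closed unit disk and has modulus one on the unit circle. On $\partial\Omega$, equation~\eqref{eq:disk} gives $\Re y\le(1+|y|^2)/(8M)$, so
\[
 1-\Big|\frac{y-\sigma_k}{y+\sigma_k}\Big|^2
 =\frac{4\sigma_k\Re y}{|y+\sigma_k|^2}
 \le\frac{\sigma_k(1+|y|^2)}{2M(\sigma_k^2+|y|^2)}
 \le\frac{\sigma_k+\sigma_k^{-1}}{2M}.
\]
The right-hand sides sum to $1/2$. Hence $|B|^2\ge1/2$ on $|\zeta|=\rho$.

\noindent\textbf{Step 2: Interpolate by a function bounded on the whole half-plane.}
Given $f\in\mathcal X$, put $G(\zeta)=(1+y)f(y)$. Write $G/B=U+V$, where $U$ is the sum of the principal parts at the points $\zeta_k$ and $V$ is holomorphic near $\{|\zeta|\le\rho\}$. Define
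\[
 H(\zeta)=B(\zeta)\big(U(\zeta)+V(\rho^2\zeta)\big).
\]
The zeros of $B$ cancel the poles of $U$, so $H$ is holomorphic near the closed unit disk. It is real on $[-1,1]$ and depends linearly on $f$. Moreover, $H-G=B\cdot(V(\rho^2\zeta)-V(\zeta))$ vanishes at every $\zeta_k$.

Expand $U=\sum_{j<0}c_j\zeta^j$ for $|\zeta|\ge\rho$ and $V=\sum_{j\ge0}c_j\zeta^j$ for $|\zeta|\le\rho$. The function $\theta\mapsto(G/B)(\rho e^{i\theta})$ has Fourier coefficients $c_j\rho^j$, and
\[
 U(e^{i\theta})+V(\rho^2e^{i\theta})
 =\sum_{j\in\mathbb Z}\rho^{|j|}\,(c_j\rho^j)\,e^{ij\theta}.
\]
The right-hand side is the convolution of that function with the Poisson kernel, which is positive and has mass one. By Step~1, $|H|\le\sqrt2\,\|f\|_\Omega$ on the unit circle.

\noindent\textbf{Step 3: Recover the interpolant from its boundary values.}
Put $F(y)=H(\zeta)/(1+y)$, so that $F(\sigma_k)=f(\sigma_k)$. For $\sigma>0$, the function $yF(y)/(y^2-\sigma^2)$ is $O(|y|^{-2})$ at infinity in the closed right half-plane. Its only possible pole there is at $\sigma$, with residue $F(\sigma)/2$. The residue theorem and the symmetry $F(\bar y)=\overline{F(y)}$ give the Kramers--Kronig formula
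\[
 F(\sigma)=-\frac2\pi\int_0^\infty\Im F(is)\,\frac{s\,ds}{s^2+\sigma^2}.
\]
Under the substitution $s=(1-t)/t$, we have
\[
 (\mathcal K\phi)(\sigma)=\int_0^\infty\frac{\phi(t)}{1+s}\,\frac{s\,ds}{s^2+\sigma^2}.
\]
Thus $(\mathcal K\mathcal Tf)(\sigma)=F(\sigma)$ if we define
\[
 (\mathcal Tf)(t)=-\frac2\pi(1+s)\Im F(is)
 =-\frac2\pi\Im\left[\frac1{t+i(1-t)}\,
 H\Big(\frac{i(1-t)-t}{i(1-t)+t}\Big)\right].
\]
The last expression is continuous on $[0,1]$. Since $|t+i(1-t)|\ge1/\sqrt2$, its modulus is at most $\frac4\pi\|f\|_\Omega$.
\end{proof}

\subsection{From the linearized equations to an exact schedule}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
\noindent\textbf{Step 1: Choose the constant.}
Since $M\ge2$, equation~\eqref{eq:disk} gives $\Lambda\le9M$ and $\Gamma\le2(1+|y|^2)/\Re y\le17M$ on $\Omega$. Put
\[
 C_0=36\cdot17^3,\qquad\lambda=2176\,Mh .
\]
The hypothesis implies $(Mh)^3\le c_0$. Choose the absolute constant $c_0$ so small that $\lambda\le1/2$ and $C_0c_0\le1/2$. Then $h\Gamma\le1/8$ on $\Omega$, and Lemma~\ref{lem:estimates}(d) gives $E\in\mathcal X$ with
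\begin{equation}
 4\|E\|_\Omega\le36M(17Mh)^3=C_0M^4h^3\le\tfrac12 .
 \label{eq:E-norm}
\end{equation}

\noindent\textbf{Step 2: Write the exact effect of the correction.}
For $\phi\in\mathcal C$ with $\|\phi\|_\infty\le1$, let $\phi_n$ be its average over $I_n$, and define $\beta$ by \eqref{eq:family}. Then
\[
 A^\beta(t_n)=A(t_n),\qquad A^\beta(\tm)=A(\tm)+\phi_nK(\tm).
\]
Consequently,
\[
 g_n^\beta=g_n\,(1+h_n\phi_n\psi_n),
 \qquad
 \psi_n=K(\tm)\,\frac{1+\frac{h_n}2A(t_n)}{g_n}.
\]
On $\Omega$, Lemma~\ref{lem:estimates}(a,c) gives $|1+\frac{h_n}2A(t_n)-g_n|\le2h_nq_n$ and $|g_n|\ge\frac12$. Therefore
\begin{equation}
 \Lambda|\psi_n-K(\tm)|\le4h_nq_n^2,\qquad
 \Lambda|\psi_n|\le\tfrac32q_n,\qquad
 h_n|\psi_n|\le\tfrac14 .
 \label{eq:psi}
\end{equation}
We can thus define an element of $\mathcal X$ by
\[
 \mathcal R(\phi)=\sum_n\log(1+h_n\phi_n\psi_n)-\mathcal K\phi .
\]
It satisfies $\mathcal R(0)=0$ and
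\begin{equation}
 D^\beta(y)=y\exp\big[\big(E+\mathcal K\phi+\mathcal R(\phi)\big)(y)\big],
 \qquad y\in\Omega .
 \label{eq:exact-log}
\end{equation}

\noindent\textbf{Step 3: Bound the variation of the remainder.}
For $|a|\le1$ and $t\in I_n$, equation~\eqref{eq:psi} and the bound on $\dot K$ give
\begin{align*}
 \Lambda\Big|\frac{\psi_n}{1+h_na\psi_n}-K(t)\Big|
 &\le\tfrac43\Lambda h_n|\psi_n|^2+\Lambda|\psi_n-K(\tm)|+\Lambda|K(\tm)-K(t)|\\
 &\le\big(3+4+\tfrac12\big)h_nq_n^2\le8h_nq_n^2 .
\end{align*}
Let $\phi$ and $\tilde\phi$ lie in the closed unit ball of $\mathcal C$, and put $a_n(s)=s\phi_n+(1-s)\tilde\phi_n$. Differentiating along the segment between them gives
\[
 \mathcal R(\phi)-\mathcal R(\tilde\phi)
 =\int_0^1\sum_n\int_{I_n}
 \Big(\frac{\psi_n}{1+h_na_n(s)\psi_n}-K(t)\Big)(\phi-\tilde\phi)(t)\,dt\,ds .
\]
By Lemma~\ref{lem:estimates}(b), $\sum_n8h_n^2q_n^2\le64h\Gamma\le\lambda/2$. Hence
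\begin{equation}
 \|\mathcal R(\phi)-\mathcal R(\tilde\phi)\|_\Omega
 \le\frac\lambda2\,\|\phi-\tilde\phi\|_\infty .
 \label{eq:lipschitz}
\end{equation}

\noindent\textbf{Step 4: Solve the exact equations.}
Define $\Phi(\phi)=-\mathcal T(E+\mathcal R(\phi))$. By Lemma~\ref{lem:inverse} and \eqref{eq:lipschitz}, this map is $\lambda$-Lipschitz on the closed unit ball. By \eqref{eq:E-norm}, $\|\Phi(0)\|_\infty\le2\|E\|_\Omega\le1/4$, so it maps that ball into itself. The contraction principle gives a fixed point $\phi$, and
\[
 \|\phi\|_\infty\le\frac{\|\Phi(0)\|_\infty}{1-\lambda}\le C_0M^4h^3\le\tfrac12 .
\]
Lemma~\ref{lem:inverse} shows that $E+\mathcal K\phi+\mathcal R(\phi)$ vanishes at every $\sigma_k$. By \eqref{eq:exact-log}, $D^\beta(\sigma_k)=\sigma_k$, and so $Y_S=\mu+\Sigma^{1/2}\epsilon$.

The summands in \eqref{eq:family} have disjoint supports, and $|\chi|,|\chi'|\le1$. Thus $\|\dot\beta+1\|_\infty\le\|\phi\|_\infty$ and $|\beta_t-(1-t)|\le h\|\phi\|_\infty$. This proves \eqref{eq:near} and shows that $\dot\beta\le-1/2$.

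\noindent\textbf{Step 5: Estimate the iterates.}
Let $\phi^{(0)}=0$ and $\phi^{(j)}=\Phi(\phi^{(j-1)})$. For $j\ge1$, the exponent in \eqref{eq:exact-log} for $\phi^{(j)}$ agrees at each $\sigma_k$ with $\mathcal R(\phi^{(j)})-\mathcal R(\phi^{(j-1)})$. Its modulus there is at most
\[
 \frac\lambda2\|\phi^{(j)}-\phi^{(j-1)}\|_\infty\le\lambda^j\|E\|_\Omega=O(h^{3+j}).
\]
Equation~\eqref{eq:objective} then gives $J_S=O(h^{6+2j})$.
\end{proof}

\subsection{The lower bound}

We first limit the effect that any nearby admissible schedule can have on the output.

\begin{lemma}
\label{lem:stability}
Let $\beta$ be admissible and put $\eta=\|\dot\beta+1\|_\infty$. Suppose that $y\in\mathbb H$ satisfies $h\Gamma\le1/8$ and $\eta\le\min\{1,\Re y/10\}$. Then $\Delta=\sum_n\log(g_n^\beta/g_n)$ is holomorphic near $y$, and
\[
 D^\beta(y)=ye^{E(y)+\Delta(y)},\qquad
 |\Delta(y)|\le\frac{640\,\eta}{\Re y}.
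\]
If $y$ is real, then $E(y)$ and $\Delta(y)$ are real.
\end{lemma}

\begin{proof}
Write $b(t)=\beta_t-(1-t)$. Since $\eta\le1$, the schedule is nonincreasing, and so $0\le\beta\le1$. Also $|b(t)|\le\eta t$ and $|w_\pm(t)|\ge t\Re y$, which gives $|w_\pm+b|\ge|w_\pm|/2$. The function
\[
 K^\beta=\frac{\beta}{(w_++b)(w_-+b)}
 =\frac12\Big(\frac1{w_++b}+\frac1{w_-+b}\Big)
\]
therefore satisfies
\[
 |K^\beta|\le\frac{4q^2}{\Lambda^2},\qquad
 |K^\beta-K|\le\frac{2\eta t\,q^2}{\Lambda^2}.
\]
From \eqref{eq:field}, $tA^\beta=1+(t\dot\beta-\beta)K^\beta$. Subtracting the same identity for CondOT gives
\[
 t(A^\beta-A)=K-K^\beta+(t\dot b-b)K^\beta .
\]
Since $|t\dot b-b|\le2\eta t$, we obtain $|A^\beta-A|\le10\eta q^2/\Lambda^2$ for $t>0$, and by continuity for $t=0$.

Put $\varepsilon_n=10\eta h_nq_n^2/\Lambda^2$. Because $q_n/\Lambda^2\le1/\Re y$, we have $\varepsilon_n\le h_nq_n\le1/8$. On $I_n$, it follows that $h_n|A^\beta-A|\le\varepsilon_n$, $h_n|A|\le1/8$, and $h_n|A^\beta|\le1/4$. Equation~\eqref{eq:factor} now gives
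\[
 |g_n^\beta-g_n|\le\tfrac98\varepsilon_n+\tfrac1{16}\varepsilon_n\le2\varepsilon_n,
 \qquad
 |g_n^\beta/g_n-1|\le4\varepsilon_n\le\tfrac12 .
\]
The logarithms are therefore holomorphic near $y$, and real when $y$ is real. Using $|\log(1+\xi)|\le2|\xi|$ for $|\xi|\le\frac12$ and Lemma~\ref{lem:estimates}(b), we conclude that
\[
 |\Delta|\le8\sum_n\varepsilon_n\le\frac{640\,\eta\,\Gamma}{\Lambda^2}=\frac{640\,\eta}{\Re y}.
 \qedhere
\]
\end{proof}

For an exact schedule, $E+\Delta$ has $r$ zeros in $[1/L,L]$. We show that these zeros force it to be small at a point $s$ of order $r$, which may lie far outside the spectrum. At that point, the CondOT error has order $h^3s^3$, whereas the correction contributes at most a constant times $\eta/s$.

\begin{proof}[Proof of Theorem~\ref{thm:distance}]
Here $h=1/S$. For the upper bound, Theorem~\ref{thm:near} gives $\delta_S\le C_0M^4h^3$ when $M^4h^3\le c_0$. Otherwise $1\le M^4h^3/c_0$. In both cases $\min\{1,\delta_S\}\le\max\{C_0,1/c_0\}M^4h^3$. Since $M\le2Lr$, the upper bound in \eqref{eq:distance} follows.

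For the lower bound, let $\beta$ be exact and put $\eta=\|\dot\beta+1\|_\infty$. We may assume $\eta\le1/(20L)$, since otherwise the bound holds for any $c\le1/20$. Lemma~\ref{lem:stability} then applies whenever $\Re y\ge1/(2L)$ and $h\Gamma\le1/8$. At $y=\sigma_k$, we have $\Gamma=\sigma_k+\sigma_k^{-1}+2\le4L$, so both conditions hold. The lemma gives $D^\beta(\sigma_k)>0$, and exactness implies
\begin{equation}
 E(\sigma_k)+\Delta(\sigma_k)=0,\qquad k=1,\ldots,r .
 \label{eq:zeros}
\end{equation}

\noindent\textbf{Step 1: Treat $r<32L^2$ using one eigenvalue.}
By \eqref{eq:zeros}, Lemma~\ref{lem:estimates}(e), and Lemma~\ref{lem:stability},
\[
 640\,\eta\ge2^{-11}h^3\sigma_1(\sigma_1+\sigma_1^{-1})^3\ge2^{-11}h^3 .
\]
If $r<32L^2$, this gives $\eta\ge2^{-21}h^3\ge2^{-41}L^{-8}r^4h^3$.

\noindent\textbf{Step 2: For $r\ge32L^2$, bound the error on a large disk.}
Set
\[
 s=\min\Big\{\frac r{32L},\frac S{64}\Big\}\ge L,
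\]
and let $\Omega'$ be the closed disk with diameter $[1/(2L),2s]$. Its interior contains $s$ and every $\sigma_k$. On $\Omega'$, we have $\Re y\ge1/(2L)$, $|y|\le2s$, and $|y|^2\le2s\Re y$. Hence
\[
 \Gamma\le\frac{2+2|y|^2}{\Re y}\le4L+4s\le8s\le\frac1{8h}.
\]
Thus $f(y)=y^2(E(y)+\Delta(y))$ is holomorphic near $\Omega'$. Lemmas~\ref{lem:estimates}(d,e) and~\ref{lem:stability} give
\begin{equation}
 \max_{\Omega'}|f|\le2^{11}h^3s^5+1280\,\eta s,
 \qquad
 |f(s)|\ge2^{-11}h^3s^5-640\,\eta s .
 \label{eq:f-bounds}
\end{equation}

\noindent\textbf{Step 3: Use the zeros.}
The map $\tau(y)=(y-\frac1{2L})/(2s-y)$ sends the interior of $\Omega'$ onto $\mathbb H$, and
\[
 \frac1{4Ls}\le\tau(\sigma_k)\le\tau(s)\le1 .
\]
The product $\prod_k(\tau(y)-\tau(\sigma_k))/(\tau(y)+\tau(\sigma_k))$ extends holomorphically to a neighborhood of $\Omega'$. It has modulus one on $\partial\Omega'$, and its zeros are the points $\sigma_k$, all simple. By \eqref{eq:zeros}, we may divide $f$ by this product and apply the maximum principle. Since $(1-a)/(1+a)\le e^{-2a}$ for $0\le a\le1$,
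\[
 |f(s)|\le\max_{\Omega'}|f|\,\prod_{k=1}^r
 \frac{\tau(s)-\tau(\sigma_k)}{\tau(s)+\tau(\sigma_k)}
 \le e^{-r/(2Ls)}\max_{\Omega'}|f|
 \le2^{-23}\max_{\Omega'}|f| .
\]
The last inequality uses $r/(2Ls)\ge16$ and $e^{16}>2^{23}$. Combining it with \eqref{eq:f-bounds} gives $2^{-12}h^3s^5\le641\,\eta s$. Therefore
\[
 \eta\ge2^{-22}h^3s^4
 =2^{-22}\min\Big\{\frac{r^4}{(32L)^4S^3},\ \frac S{64^4}\Big\}.
\]
Together with Step~1, this proves the lower bound in \eqref{eq:distance}.
\end{proof}

\end{document}
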